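\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round]{natbib}
\usepackage[most]{tcolorbox}
\usepackage{hyperref}
\newtcolorbox{nbox}[1][]{enhanced,fonttitle=\scshape,#1}
\setlist{noitemsep,topsep=2pt}

\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\renewcommand{\epsilon}{\varepsilon}
\renewcommand{\hat}{\widehat}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\bc}{\boldsymbol{c}}
\newcommand{\bp}{\boldsymbol{p}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bX}{\boldsymbol{X}}
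\newcommand{\bphi}{\boldsymbol{\varphi}}
\newcommand{\btheta}{\boldsymbol{\theta}}
\newcommand{\anull}{a_{\mathrm{null}}}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\hel}{\mathrm{hel}}
\DeclareMathOperator*{\argmax}{argmax}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\title{Contextual Bandits with Arbitrarily Small Knapsacks \\ for a Conversion Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the conversion model of contextual bandits with knapsacks introduced by \citet{LS22}. In this model, an offer yields a known reward and a known vector of $d$ costs when the customer accepts it, and the acceptance probability follows a logistic model with $m$ unknown parameters. The available worst-case regret bounds are of order $(1+\opt/B)\sqrt{T}$ and require a budget $B$ of order at least $\sqrt{T}$, where $T$ is the horizon and $\opt$ the value of the best static policy. We show that both the factor $\opt/B$ and the condition on $B$ can be removed. For every $B>0$, every context set and every unknown context distribution, our policy never exceeds the budget and has a regret of order $(m+\sqrt{d})\sqrt{\opt}$, up to logarithmic factors and a second-order term. More precisely, the knapsacks contribute the additive term $\opt\sqrt{B^{-1}\ln(1+dB/(\opt+B))}$, which involves neither $m$ nor $T$. Lower bounds show that this term is optimal up to a numerical constant, and that the learning term $m\sqrt{\opt}$ is optimal up to a logarithmic factor. The approach extends to general conversion models.
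\end{abstract}

\section{Introduction and Literature Review}

In bandits with knapsacks \citep{BKS18}, a learner maximizes a sum of rewards while keeping several sums of costs below a budget $B$. In \emph{contextual bandits with knapsacks} [CBwK], it also observes an i.i.d.\ context before each of its $T$ decisions, and it competes with the value $\opt$ of the best static policy. This article deals with the conversion model of \citet{LS22}, which was designed for sales with discounts. The reward and the costs of an offer are known there, but they only materialize if the customer accepts, and the probability of acceptance must be learned.

\textbf{Literature review on CBwK.}
After the policy-based approach of \citet{BLS14} and \citet{ADL16}, structural assumptions were considered: linear models by \citet{AD16}, and regression oracles by \citet{Han23} and \citet{SSF23}. These three works require budgets of order $T^{3/4}$ or more. For the conversion model with finitely many contexts, \citet{LS22} handle budgets of order $\sqrt{T}$ with a regret of order $(1+\opt/B)\sqrt{T}$. They ask whether this rate and this budget condition are tight, and whether finiteness can be dropped.

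\citet{CGLS23} drop finiteness. They obtain a regret of order $(1+\|\bp^\star\|)\sqrt{T}$, where the norm of the optimal dual vector $\bp^\star$ may be as large as $\opt/B$. \citet{GL25} reach the order $(1+\opt/B)\sqrt{T}$ without prior information on the feasibility margin. Both results are for budgets of order at least $\sqrt{T}$. In a related model with known costs, the bound of \citet{LYM26} also deteriorates as $B/T$ decreases. Faster, instance-dependent rates hold in neighboring models under non-degeneracy conditions \citep{Chen24,Xu26,BY26}; we impose no such condition.

\textbf{Price-based approaches.}
When the conversion probabilities are known, the problem is one of online resource allocation. The classical loss there is $\opt\sqrt{\ln(1+d)/B}$ for $d$ resources, plus a term of order $\sqrt{\opt}$ up to logarithms. \citet{DJSW11} achieve it with exponential prices, estimating $\opt$ over epochs of doubling lengths, and \citet{AWY14} give a lower bound of the same form. \citet{CMSW22} combine inventory-dependent penalties with optimistic purchase probabilities, and get a competitive ratio with an additive learning term under adversarial arrivals. We borrow both this architecture and the doubling epochs. Our prices are different: they are exponential when a resource is plentiful, and turn into a barrier when it is scarce.

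\textbf{Outline and main contributions.}
Section~\ref{sec:setting} recalls the model and Section~\ref{sec:policy} states the policy. The main contribution is Theorem~\ref{th:main} in Section~\ref{sec:analysis}. It holds for all $B>0$ and bounds the regret by the sum of a learning term, of order $m\sqrt{\opt}$, and of a numerical multiple of $\Gamma(\opt)$, where
\begin{equation}
\label{eq:Gamma}
\Gamma(v) = v \sqrt{\frac{1}{B}\ln\biggl(1+\frac{dB}{v+B}\biggr)}
\ \leq \ \min\Biggl\{ \sqrt{dv}\,, \ \ v\sqrt{\frac{\ln(1+d)}{B}} \Biggr\}.
\end{equation}
When $\opt \gg dB$, this is smaller than even the classical loss for known probabilities. The second contribution, in Section~\ref{sec:lower}, is a pair of matching lower bounds for prescribed values of $T$, $B$, $d$, $m$ and $\opt$. Section~\ref{sec:ext} extends the upper bound beyond logistic models.

\textbf{Notation.}
Bold symbols are vectors, and inequalities between them hold component by component. We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_1$ for the $\ell_1$ norm, and $(u)_+=\max\{u,0\}$. The logarithmic loss of a forecast $\mu\in[0,1]$ for an outcome $y\in\{0,1\}$ is $\ell(\mu,y)=-y\ln\mu-(1-y)\ln(1-\mu)$.

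\section{Learning Protocol}
\label{sec:setting}

\subsection{Learning Protocol and Modeling Assumptions}

The action set $\cA$ has a finite cardinality $K$, and the context set $\cX$ is an arbitrary measurable space. The measurable functions $r:\cA\times\cX\to[0,1]$ and $\bc:\cA\times\cX\to[0,1]^d$ are known. A no-op action $\anull\in\cA$ has zero reward and zero costs, and we set $P(\anull,\cdot)=0$ by convention.

\textbf{Modeling conversions.}
An action $a\neq\anull$ converts in context $\bx$ with probability
\[
P(a,\bx)=\eta\bigl(\bphi(a,\bx)^\top\btheta_\star\bigr), \qquad \eta(u)=1/(1+\e^{-u}).
\]
The feature map $\bphi$ is known, with $\|\bphi\|\leq 1$. The unknown $\btheta_\star$ belongs to a known bounded convex set $\Theta\subset\R^m$, which we may take closed. We let $S>0$ be a bound on the norms of its elements. We also define
\[
\kappa_\star = \sup\bigl\{ 1/P(a,\bx) : \ a\neq\anull,\ \bx\in\cX \bigr\}.
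\]
As $\dot\eta=\eta(1-\eta)\leq\eta$, the number $\kappa_\star$ is at most the constant $\kappa$ of \citet{LS22}, which is the supremum of $1/\dot\eta(\bphi(a,\bx)^\top\btheta)$ over $a$, $\bx$ and $\btheta\in\Theta$.

\textbf{Benchmark and regret.}
A static policy $\pi$ maps each context to a distribution over $\cA$. The benchmark is
\[
\opt = \sup_\pi \Biggl\{ T\,\E_{\bX\sim\nu}\biggl[\sum_{a\in\cA} r(a,\bX)P(a,\bX)\pi_a(\bX)\biggr] : \
T\,\E_{\bX\sim\nu}\biggl[\sum_{a\in\cA} \bc(a,\bX)P(a,\bX)\pi_a(\bX)\biggr]\leq B\mathbf{1} \Biggr\}.
\]
An adaptive policy plays as in Box~A. It is called feasible if it meets the budget constraint almost surely. Its regret is $R_T=\opt-\sum_{t\leq T} r(a_t,\bx_t)\,y_t$, so that $R_T\leq\opt\leq T$.

\begin{nbox}[title={Box A: CBwK for a conversion model}]
\textbf{Known:} $\cA$, $\cX$, $r$, $\bc$, $\bphi$, $\Theta$, $T$, and $B>0$. \qquad
\textbf{Unknown:} $\nu$ and $\btheta_\star$, hence $\opt$. \smallskip

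\textbf{For} $t=1,\ldots,T$:
\begin{enumerate}
\item A context $\bx_t\sim\nu$, independent of the past, is revealed;
\item The learner selects $a_t\in\cA$;
\item The learner observes a Bernoulli variable $y_t$ with parameter $P(a_t,\bx_t)$, earns $r(a_t,\bx_t)\,y_t$, and pays $\bc(a_t,\bx_t)\,y_t$.
\end{enumerate}
\textbf{Goal:} minimize $R_T$ subject to $\sum_{t\leq T}\bc(a_t,\bx_t)\,y_t\leq B\mathbf{1}$ a.s.
\end{nbox}

\subsection{Discussion and Comparison to Existing Learning Protocols}
\label{sec:discussion}

Box~A is the protocol of the two main theorems of \citet{LS22}, without the finiteness of $\cX$. What sets it apart from general CBwK is that the learner knows what a conversion would cost before making an offer. Previous analyses only use the expectation of this cost, and \citet{LS22} point out that theirs also covers random costs with known means.

The bound of this article cannot hold in that variant. Take $d=B=1$, $T\geq2$, and a single offer with $P=1/2$ and $r=1$, whose cost upon conversion is Bernoulli with parameter $2/T$. Then $\opt=T/2$. A feasible policy must stop after the first unit cost, so it makes at most $T\bigl(1-(1-1/T)^T\bigr)\leq 3T/4$ offers in expectation. Its expected regret is thus at least $T/8$. In particular, Theorem~\ref{th:main} below cannot follow from a result valid for general CBwK.

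\section{Description of the Adaptive Policy Considered}
\label{sec:policy}

The policy takes a risk level $\delta\in(0,1)$ as its only parameter. We set
\[
\Lambda=\ln(4T/\delta) \geq 1 \qquad\text{and}\qquad \beta=m\ln(1+2ST)+1+\Lambda .
\]

\textbf{Phase 0: Pricing the resources.}
For $0\leq k\leq\log_2T$, epoch $k$ is the set $I_k$ of rounds $t\leq T$ with $2^k\leq t<2^{k+1}$. It receives the budget $B_k=B|I_k|/T$, and we denote by $G_k$ the total reward that it collects. When epoch $k$ starts, we compute
\begin{equation}
\label{eq:zk}
z_k=\max\biggl\{\frac{G_{k-1}}{dB_{k-1}},\ \frac{1}{\e^{B_k/36}-1}\biggr\}
\qquad\text{and}\qquad
\epsilon_k=\sqrt{\frac{\ln(1+1/z_k)}{B_k}}\,,
\end{equation}
where the first term of the maximum is omitted for $k=0$. That term estimates $\opt/(dB)$. The second term ensures that $\epsilon_k\leq1/6$.

A fraction $\epsilon_k$ of $B_k$ is made available at once, and the rest is released at a constant rate. The \emph{stock} of resource $i$ at round $t\in I_k$ is thus
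\begin{equation}
\label{eq:stock}
s_{t,i}=\epsilon_kB_k+(t-2^k+1)(1-\epsilon_k)\frac{B}{T}-\sum_{\tau=2^k}^{t-1}c_i(a_\tau,\bx_\tau)\,y_\tau\,.
\end{equation}
Its \emph{price} is
\begin{equation}
\label{eq:price}
p_{t,i}=\epsilon_kz_k+\frac{1+z_k}{\exp\bigl(\epsilon_k(1+z_k)s_{t,i}\bigr)-1}\,.
\end{equation}
The net gains and the set of admissible actions are
\begin{equation}
\label{eq:w}
w_t(a)=r(a,\bx_t)-\bp_t^\top\bc(a,\bx_t)
\qquad\text{and}\qquad
\cA_t=\bigl\{a\in\cA: w_t(a)\geq0\bigr\}.
\end{equation}
Note that $\anull\in\cA_t$. We will prove that stocks stay positive as long as admissible actions are played. The prices are therefore well defined, and no stopping rule is needed.

\textbf{Phase 1: Learning $\btheta_\star$.}
We use a likelihood-ratio confidence set, as \citet{LYJ24} do:
\begin{equation}
\label{eq:conf}
L_t(\btheta)=\sum_{\tau\leq t\,:\,a_\tau\neq\anull}\ell\Bigl(\eta\bigl(\bphi(a_\tau,\bx_\tau)^\top\btheta\bigr),y_\tau\Bigr),
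\qquad
\cC_t=\Bigl\{\btheta\in\Theta: L_t(\btheta)\leq\min_\Theta L_t+2\beta\Bigr\}.
\end{equation}
The upper confidence bounds are $U_t(a,\bx)=\max_{\btheta\in\cC_t}\eta\bigl(\bphi(a,\bx)^\top\btheta\bigr)$ for $a\neq\anull$, and $U_t(\anull,\bx)=0$.

\textbf{Phase 2: Picking an action.}
We play a maximizer of $w_t(a)\,U_{t-1}(a,\bx_t)$ over $\cA_t$. This criterion appears in the analysis of \citet{LS22}, with the dual variables of their linear program in place of $\bp_t$.

\begin{nbox}[title={Box B: Optimistic conversions with barrier prices}]
\textbf{At each round} $t\in I_k$:
\begin{enumerate}[leftmargin=1.7cm]
\item[\underline{Phase 0}] If $t=2^k$, compute $z_k$ and $\epsilon_k$ by~\eqref{eq:zk}. Compute $\bp_t$ by~\eqref{eq:stock}--\eqref{eq:price}, observe $\bx_t$, and form $w_t$ and $\cA_t$ by~\eqref{eq:w}.
\item[\underline{Phase 1}] Compute $U_{t-1}(a,\bx_t)$ for $a\in\cA_t$, using the data of all past epochs and rounds.
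\item[\underline{Phase 2}] Play $a_t\in\argmax_{a\in\cA_t} w_t(a)\,U_{t-1}(a,\bx_t)$.
\end{enumerate}
\end{nbox}

\textbf{Computational complexity.}
Phases~0 and~2 take $O(Kd)$ operations per round. Phase~1 solves at most $K$ convex programs in dimension $m$. There is no linear program over $\cX\times\cA$ and no non-convex projection.

\section{Analysis for an Arbitrary Budget}
\label{sec:analysis}

\begin{theorem}
\label{th:main}
In the setting of Box~A, for all $T\geq1$, $B>0$ and $\delta\in(0,1)$, the policy of Box~B is feasible. With probability at least $1-\delta$, it satisfies
\[
R_T\ \leq\ 105\,\Gamma(\opt)+440\,\beta\sqrt{\opt}+660\,\kappa_\star\beta^2\,,
\]
where $\Gamma(\opt)\leq\sqrt{d\,\opt}$ is defined in~\eqref{eq:Gamma} and $\beta=m\ln(1+2ST)+1+\ln(4T/\delta)$.
\end{theorem}

The numerical constants were not optimized. The table compares orders of magnitude for an unknown $\nu$, omitting logarithms and the dependence on $m$, $d$ and $\kappa$.

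\begin{center}
\begin{tabular}{llll}
\toprule
 & Contexts & Budget & Regret \\
\midrule
\citet{LS22} & finite & $B\gtrsim\sqrt{|\cX|T}$ & $(1+\opt/B)\sqrt{|\cX|T}$ \\
\citet{CGLS23} & general & $B\gtrsim\sqrt{T}$ & $(1+\|\bp^\star\|)\sqrt{T}$ \\
Theorem~\ref{th:main} & general & $B>0$ & $\sqrt{\opt}$ \\
\bottomrule
\end{tabular}
\end{center}

The first line includes the refinement of $|\cX|$ into $\sqrt{|\cX|}$ indicated by \citet{LS22}. When $\opt$ is of order $T$ and $B$ of order $\sqrt{T}$, the rate $(\opt/B)\sqrt{T}$ is linear in $T$, the classical loss $\opt/\sqrt{B}$ is $T^{3/4}$, and Theorem~\ref{th:main} gives $\sqrt{T}$.

Nothing is lost in the other parameters, beyond logarithms. For $B\leq T$, we have $\Gamma(\opt)\leq(\opt/B)\sqrt{T\ln(1+d)}$. Moreover, since $R_T\leq\opt$, the term $\kappa_\star\beta^2$ may be replaced by $\beta\sqrt{\kappa_\star\opt}$, whereas the learning term of \citet{LS22} is of order $m\sqrt{\kappa T}$.

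\subsection{Proof Sketch for Theorem~\ref{th:main}}

The complete proof is in Appendix~\ref{app:main}. Most of it applies to any \emph{admissible rule}, that is, any rule that draws $a_t$ from a distribution $q_t$ over $\cA_t$ determined by the past and by $\bx_t$. For such a rule, let
\begin{equation}
\label{eq:EF}
f_t(a)=w_t(a)P(a,\bx_t),\qquad
\bar f_t=\sum_{a\in\cA_t}q_t(a)f_t(a),\qquad
e_t=\max_{a\in\cA_t}f_t(a)-\bar f_t\,.
\end{equation}
We set $F_T=\sum_{t\leq T}\bar f_t$ and $E_T=\sum_{t\leq T}e_t$. The latter is the pseudo-regret in a bandit problem without constraints, whose gains lie in $[0,1]$ however large the prices are.

\begin{proposition}
\label{prop:red}
Let $P$ be any conversion function, logistic or not. With the prices of Phase~0, every admissible rule is feasible and satisfies, with probability at least $1-3\delta/4$,
\[
R_T\leq105\,\Gamma(\opt)+210\sqrt{\Lambda\,\opt}+5E_T
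\qquad\text{and}\qquad
F_T\leq2(\opt-R_T)+2\Lambda\,.
\]
\end{proposition}

\textbf{First,} we show that the optimistic rule has $E_T\leq23\beta\sqrt{F_T}+132\kappa_\star\beta^2$ with high probability. The three other steps prove the proposition.

\textbf{Second,} a potential argument shows that on every trajectory the stocks stay positive and
\[
\sum_{t\in I_k}\bp_t^\top\bc(a_t,\bx_t)\,y_t\geq(1-3\epsilon_k)\frac{B}{T}\sum_{t\in I_k}\|\bp_t\|_1-2\epsilon_kz_kdB_k\,.
\]

\textbf{Third,} we split each reward into a net gain and a priced cost. Weak duality and a deviation inequality for the net gains turn the display above into a regret bound for epoch $k$.

\textbf{Fourth,} we show that either $z_k$ is within a constant factor of $\opt/(dB)$, or the value of epoch $k$ is so small that it can be charged to the error terms. The sum over the epochs is geometric.

\subsection{Discussion on the Main Technical Novelties}

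The new ingredient is the price~\eqref{eq:price}, together with its use in the second step. An admissible action satisfies $p_{t,i}\,c_i(a,\bx_t)\leq1$, so expensive resources are only consumed in small amounts. The price can therefore be made much steeper at high levels while its relative change in one round stays small. It behaves as $1/(\epsilon_ks_{t,i})$ near an empty stock, which enforces the budget with no safety margin of order $\sqrt{T}$. Its exponential decay at large stocks yields the logarithmic dependence on $d$. The floor $\epsilon_kz_k$ prevents a single conversion from jumping between the two ranges.

Earlier analyses apply deviation inequalities to the costs, and the errors then get multiplied by prices of order $\opt/B$. Here the costs are handled deterministically. Estimation and concentration only involve net gains, which lie in $[0,1]$.

\section{Lower Bounds}
\label{sec:lower}

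\begin{theorem}
\label{th:lower}
Let $d,m\geq1$, $B>0$, $V>0$ and $T\geq2V+4B$, and let $\Theta$ be the unit ball of $\R^m$. All the problems below have a finite context set, a known $\nu$, and $\opt=V$.
\begin{enumerate}[label=(\roman*)]
\item There is a problem with known $P$ on which every feasible policy has
$\E[R_T]\geq\frac{1}{12}\min\{V,\Gamma(V)\}$.
\item There is a family of problems, differing only by $\btheta_\star$, such that every policy has
$\E[R_T]\geq\frac{1}{15}\min\{V,m\sqrt{V}\}$ on one of them.
\item If $V\geq m^2$, there is such a family with $K=3$ for the bound $\E[R_T]\geq\frac{1}{15}\sqrt{mV}$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:lower}. Part~(i) measures a gap between $\opt$ and all feasible policies, so it does not bound the regret against the best adaptive policy.

For the unit ball, $\kappa_\star\leq1+\e$. We apply Theorem~\ref{th:main} with $\delta=1/(2T)$, and use $R_T\leq V$ and $\min\{V,\beta^2\}\leq\beta\sqrt{V}$. It follows that for $T\geq2V+4B$, the minimax expected regret over the problems with $\opt=V$ lies, up to numerical constants, between
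\[
\min\bigl\{V,\ \Gamma(V)+m\sqrt{V}\bigr\}
\qquad\text{and}\qquad
\min\bigl\{V,\ \Gamma(V)+m\sqrt{V}\ln(2T)\bigr\}.
\]
In this range, and up to one logarithmic factor on the learning term, this answers the tightness question of \citet[Section~7]{LS22} for their model.

\section{Extension to General Conversion Models}
\label{sec:ext}

We now replace the logistic assumption by access to a forecaster. At round $t$, it outputs a function $\hat P_{t-1}:\cA\times\cX\to[0,1]$ based on the past, with $\hat P_{t-1}(\anull,\cdot)=0$. We assume that for a known $\cR\geq0$ and for any way of choosing the actions,
\begin{equation}
\label{eq:oracle}
\sum_{t\leq T}\Bigl(\ell\bigl(\hat P_{t-1}(a_t,\bx_t),y_t\bigr)-\ell\bigl(P(a_t,\bx_t),y_t\bigr)\Bigr)\leq\cR\qquad\text{a.s.}
\end{equation}
Bayesian mixtures achieve $\cR=\ln N$ when $P$ lies in a known class of $N$ functions, and $\cR=m\ln(1+2ST)+1$ in the logistic model (see Appendix~\ref{app:ext}). We set $\beta=\cR+\Lambda$, which agrees with the earlier definition in the logistic case.

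We keep Phase~0 and sample by reweighted inverse gaps, a rule due to \citet{FK21}. Let $\hat f_t(a)=w_t(a)\hat P_{t-1}(a,\bx_t)$, let $b_t$ maximize $\hat f_t$ over $\cA_t$, and let $Y_t=\hat f_t(b_t)$. For $a\in\cA_t\setminus\{b_t\}$, define
\begin{equation}
\label{eq:igw}
q_t(a)=\frac{1}{2K+\gamma_t\bigl(1-\hat f_t(a)/Y_t\bigr)}\,,
\qquad\text{where}\quad
\gamma_t=\sqrt{\frac{K}{\beta}\Bigl(1+\sum_{\tau\leq t}Y_\tau\Bigr)}
\end{equation}
and $0/0=1$. The remaining mass, which is at least $1/2$, goes to $b_t$.

\begin{theorem}
\label{th:ext}
Under~\eqref{eq:oracle}, for all $T\geq1$, $B>0$ and $\delta\in(0,1)$, this policy is feasible. With probability at least $1-\delta$, it satisfies
\[
R_T\leq105\,\Gamma(\opt)+720\sqrt{K\beta\,\opt}\,.
\]
\end{theorem}

The proof is in Appendix~\ref{app:ext}. In the logistic model, the bound is at most of order $\sqrt{(d+Km)\,\opt}$ up to logarithms, and it contains neither $\kappa$ nor $\kappa_\star$. By Theorem~\ref{th:lower}(iii), its dependence on $m$ is optimal for a fixed $K\geq3$ and $\opt\geq m^2$.

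\section{Future Work}

\emph{First}, Theorems~\ref{th:main} and~\ref{th:ext} are tight for very large and for bounded action sets, respectively. We have not determined the optimal dependence on $K$ in between, nor the optimal second-order term for large $S$.

\emph{Second}, Section~\ref{sec:discussion} shows that some knowledge of the costs is necessary. A natural intermediate case is that of random costs with a known upper bound for each offer.

\emph{Third}, our prices rely on non-negative costs and on the no-op action. Signed costs, as in \citet{CGLS23}, are not covered.

\appendix

\section{Detailed Proof of the Regret Bound: Proof of Theorem~\ref{th:main}}
\label{app:main}

We denote by $\cF_t$ the $\sigma$-algebra generated by $(\bx_\tau,a_\tau,y_\tau)_{\tau\leq t}$, and write $r_t=r(a_t,\bx_t)$ and $\bc_t=\bc(a_t,\bx_t)$. The price vector $\bp_t$ is $\cF_{t-1}$-measurable.

\subsection{First Step: Learning Error of the Optimistic Rule}

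\begin{lemma}
\label{lm:learn}
For the policy of Box~B, with probability at least $1-\delta/4$,
\[
E_T\leq23\,\beta\sqrt{F_T}+132\,\kappa_\star\beta^2 .
\]
\end{lemma}

Bounds of this shape are known for logistic bandits without the weights $w_t$ \citep{FACF20,AFC21,LYJ24}. We give a short proof based on the classical link between likelihood ratios and Hellinger distances \citep[see, e.g.,][]{Zhang06}.

\paragraph{A Hellinger inequality.}
Let $\hel(\mu,\mu')=1-\sqrt{\mu\mu'}-\sqrt{(1-\mu)(1-\mu')}$. If $y$ is Bernoulli with parameter $\mu$, then
\begin{equation}
\label{eq:affinity}
\E\Bigl[\exp\Bigl(-\tfrac12\bigl(\ell(\mu',y)-\ell(\mu,y)\bigr)\Bigr)\Bigr]=1-\hel(\mu,\mu')\leq\e^{-\hel(\mu,\mu')}.
\end{equation}
We claim that for all real numbers $u$ and $\Delta$,
\begin{equation}
\label{eq:hel}
\hel\bigl(\eta(u),\eta(u+\Delta)\bigr)\geq\tfrac{1}{16}\,\dot\eta(u)\min\{\Delta^2,1\}.
\end{equation}
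Indeed, $|\ddot\eta|\leq\dot\eta$ entails
\begin{equation}
\label{eq:sc}
\dot\eta(u)\,\e^{-|v|}\leq\dot\eta(u+v)\leq\dot\eta(u)\,\e^{|v|}.
\end{equation}
The function $A=\arcsin\sqrt{\eta}$ has derivative $\sqrt{\dot\eta}/2$. Hence $\vartheta=|A(u+\Delta)-A(u)|\in[0,\pi/2]$ satisfies
\[
\vartheta\geq\sqrt{\dot\eta(u)}\,\bigl(1-\e^{-|\Delta|/2}\bigr)\geq\sqrt{\dot\eta(u)}\,\bigl(1-\e^{-1/2}\bigr)\min\{|\Delta|,1\}.
\]
The left-hand side of~\eqref{eq:hel} equals $1-\cos\vartheta\geq4\vartheta^2/\pi^2$. Since $4(1-\e^{-1/2})^2/\pi^2>1/16$, the claim follows.

\paragraph{The confidence sets.}
Let $\bphi_t=\bphi(a_t,\bx_t)$ and $v_t=\dot\eta(\bphi_t^\top\btheta_\star)\leq1/4$ if $a_t\neq\anull$. Otherwise, let $\bphi_t=\mathbf{0}$ and $v_t=0$. Define
\[
Q_t(\btheta)=\sum_{\tau\leq t}v_\tau\min\Bigl\{\bigl(\bphi_\tau^\top(\btheta-\btheta_\star)\bigr)^2,\,1\Bigr\}.
\]
Let $\cN$ be a maximal $(1/T)$-separated subset of $\Theta$. It is a $(1/T)$-net of $\Theta$, and $|\cN|\leq(1+2ST)^m$ by a comparison of volumes. By~\eqref{eq:affinity} and~\eqref{eq:hel}, for each $\btheta$, the process
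\[
\exp\Bigl(\tfrac{1}{16}Q_t(\btheta)-\tfrac12\bigl(L_t(\btheta)-L_t(\btheta_\star)\bigr)\Bigr)
\]
is a non-negative supermartingale starting at $1$. Ville's maximal inequality and a union bound give an event of probability at least $1-\e^{-\Lambda}\geq1-\delta/4$ on which, for all $t\leq T$ and $\btheta\in\cN$,
\[
Q_t(\btheta)\leq8\bigl(L_t(\btheta)-L_t(\btheta_\star)\bigr)+16(\beta-1).
\]
We work on this event. The functions $L_t$ and $Q_t$ are Lipschitz with constants $T$ and $T/2$, respectively. Moving from the net to $\Theta$ thus costs at most $8+1/2\leq16$, so that
\[
\forall t\leq T,\ \ \forall\btheta\in\Theta,\qquad 0\leq Q_t(\btheta)\leq8\bigl(L_t(\btheta)-L_t(\btheta_\star)\bigr)+16\beta\,.
\]
At a minimizer of $L_t$, this shows that $\btheta_\star\in\cC_t$. Any $\btheta\in\cC_t$ has $L_t(\btheta)\leq L_t(\btheta_\star)+2\beta$, so it also shows that
\[
\cC_t\subseteq\cD_t=\bigl\{\btheta\in\Theta:Q_t(\btheta)\leq32\beta\bigr\}.
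\]
The sets $\cD_t$ are non-increasing in $t$.

\paragraph{The sum of the widths.}
Let
\[
\omega_t=\max_{\btheta\in\cD_{t-1}}\bigl|\bphi_t^\top(\btheta-\btheta_\star)\bigr|,\qquad
\bu_t=\frac{\sqrt{v_t}\,\bphi_t}{\max\{1,\omega_t\}},\qquad
W_t=\frac{\mathrm{I}_m}{4S^2}+\sum_{\tau\leq t}\bu_\tau\bu_\tau^\top .
\]
Fix $\btheta\in\cD_{t-1}$ and $\tau\leq t-1$. As $\btheta\in\cD_{\tau-1}$, we have $|\bphi_\tau^\top(\btheta-\btheta_\star)|\leq\omega_\tau$. Therefore $(\bu_\tau^\top(\btheta-\btheta_\star))^2$ is at most the $\tau$-th term of $Q_{t-1}(\btheta)$. It follows that
\[
(\btheta-\btheta_\star)^\top W_{t-1}(\btheta-\btheta_\star)\leq1+32\beta\leq33\beta\,.
\]
The Cauchy--Schwarz inequality and $v_t\leq1$ then give
\[
v_t\min\{1,\omega_t^2\}=\max_{\btheta\in\cD_{t-1}}\bigl(\bu_t^\top(\btheta-\btheta_\star)\bigr)^2\leq33\beta\min\bigl\{1,\ \bu_t^\top W_{t-1}^{-1}\bu_t\bigr\}.
\]
We conclude by the elliptic potential argument \citep[Lemmas~10 and~11]{APS11}. We have $\min\{1,x\}\leq2\ln(1+x)$ for $x\geq0$, and $1+\bu_t^\top W_{t-1}^{-1}\bu_t=\det W_t/\det W_{t-1}$. As $\|\bu_t\|^2\leq1/4$, the determinant--trace inequality yields $\ln(\det W_T/\det W_0)\leq m\ln(1+S^2T/m)\leq2\beta$. Hence
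\begin{equation}
\label{eq:widths}
\sum_{t\leq T}v_t\min\{1,\omega_t^2\}\leq132\beta^2 .
\end{equation}

\paragraph{Conclusion of this step.}
Since $U_{t-1}\geq P$ and $w_t\geq0$ on $\cA_t$, the choice of $a_t$ ensures that
\[
e_t\leq w_t(a_t)\bigl(U_{t-1}(a_t,\bx_t)-P(a_t,\bx_t)\bigr).
\]
This bound vanishes if $a_t=\anull$. Otherwise, there are two cases.
\begin{itemize}
\item If $\omega_t\leq1$, then by~\eqref{eq:sc} the difference in parentheses is at most $v_t(\e^{\omega_t}-1)\leq2v_t\omega_t$.
\item If $\omega_t>1$, it is at most $1-P(a_t,\bx_t)=v_t/P(a_t,\bx_t)\leq\kappa_\star v_t$.
\end{itemize}
Finally, $w_t(a_t)\leq1$ and $w_t(a_t)^2v_t\leq\bar f_t$. The Cauchy--Schwarz inequality and~\eqref{eq:widths} give $E_T\leq2\sqrt{132\beta^2F_T}+132\kappa_\star\beta^2$, which proves Lemma~\ref{lm:learn}. \qed

\subsection{Second Step: Deterministic Properties of the Prices}

From now on, the rule is any admissible rule. For $0<\epsilon\leq1/6$ and $z>0$, define on $(0,+\infty)$ the functions
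\[
\lambda(s)=\frac{1+z}{\e^{\epsilon(1+z)s}-1}
\qquad\text{and}\qquad
\psi(s)=-\frac1\epsilon\ln\bigl(1-\e^{-\epsilon(1+z)s}\bigr).
\]
Both are positive and decreasing, and $\psi'=-\lambda$.

\begin{lemma}
\label{lm:onestep}
Let $s>0$ and $p=\epsilon z+\lambda(s)$. If $c\in[0,1]$ satisfies $pc\leq1$, then
\[
c<s\qquad\text{and}\qquad(1-2\epsilon)\bigl(\psi(s-c)-\psi(s)\bigr)\leq pc\,.
\]
\end{lemma}

\begin{proof}
The assumption gives $\epsilon zc\leq1$ and $\lambda(s)c\leq1$. Thus $x=\epsilon(1+z)c$ lies in $[0,7/6]$, where $\e^x-1\leq x(1+x)$. Let $u=(\e^x-1)/(\e^{\epsilon(1+z)s}-1)$. Then
\[
u\leq\epsilon\lambda(s)c\,(1+\epsilon c+\epsilon zc)
\leq\epsilon\bigl((1+\epsilon)\lambda(s)c+\epsilon zc\bigr)
\leq\epsilon(1+\epsilon)\,pc\,,
\]
where the second inequality uses $c\leq1$ and $\lambda(s)c\leq1$. In particular $u\leq\epsilon(1+\epsilon)<1$, which means that $c<s$. Moreover,
\[
\psi(s-c)-\psi(s)=-\frac{\ln(1-u)}{\epsilon}\leq\frac{u}{\epsilon(1-u)}\leq\frac{(1+\epsilon)\,pc}{1-\epsilon-\epsilon^2}\leq\frac{pc}{1-2\epsilon}\,.\qedhere
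\]
\end{proof}

\begin{lemma}
\label{lm:epoch}
On every trajectory and for every epoch $k$, the stocks are positive, $\sum_{t\in I_k}\bc_ty_t\leq B_k\mathbf{1}$, and
\[
\sum_{t\in I_k}\bp_t^\top\bc_t\,y_t\geq(1-3\epsilon_k)\frac{B}{T}\sum_{t\in I_k}\|\bp_t\|_1-2\epsilon_kz_kdB_k\,.
\]
\end{lemma}

Since the $B_k$ sum to $B$, every admissible rule is therefore feasible.

\begin{proof}
We fix a resource $i$ and drop its index. We take $\epsilon=\epsilon_k$ and $z=z_k$, so that $p_t=\epsilon z+\lambda(s_t)$. Let $s'_t=s_t-c_ty_t$ for $t\in I_k$, and let $s'_{2^k-1}=\epsilon B_k$. Then $s_t=s'_{t-1}+(1-\epsilon)B/T$.

Suppose that all stocks are positive at round $t$. All prices are then positive, and admissibility gives $p_tc_ty_t\leq r_t\leq1$. Lemma~\ref{lm:onestep} applies with $c=c_ty_t$ and shows that $s'_t>0$. By induction, this holds throughout the epoch. At its last round, $s'_t$ equals $B_k$ minus the total cost of the epoch, which proves the first two claims.

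As $\lambda=-\psi'$ is decreasing, $\psi(s'_{t-1})-\psi(s_t)\geq(1-\epsilon)(B/T)\lambda(s_t)$. Together with Lemma~\ref{lm:onestep}, this gives
\[
p_tc_ty_t\geq(1-2\epsilon)\Bigl(\psi(s'_t)-\psi(s'_{t-1})+(1-\epsilon)\frac{B}{T}\lambda(s_t)\Bigr).
\]
We sum over $t\in I_k$, using $\psi\geq0$, $(1-2\epsilon)(1-\epsilon)\geq1-3\epsilon$, and $\lambda(s_t)=p_t-\epsilon z$:
\[
\sum_{t\in I_k}p_tc_ty_t\geq(1-3\epsilon)\frac{B}{T}\sum_{t\in I_k}p_t-\epsilon zB_k-\psi(\epsilon B_k).
\]
It remains to bound $\psi(\epsilon B_k)$. Let $l=\epsilon^2B_k=\ln(1+1/z)\geq1/(1+z)$. Then
\[
\e^{zl}\geq1+zl\geq1+\frac{z}{1+z}=1+\e^{-l},
\qquad\text{that is,}\qquad
1-\e^{-(1+z)l}\geq\e^{-zl}.
\]
Hence $\psi(\epsilon B_k)\leq zl/\epsilon=\epsilon zB_k$. Summing over the $d$ resources concludes the proof.
\end{proof}

\subsection{Third Step: Duality and High-Probability Controls}

Let $O_k=\opt\,|I_k|/T$ and $E^{(k)}=\sum_{t\in I_k}e_t$.

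\paragraph{Duality.}
For $\bp\geq\mathbf{0}$, let
\[
g(\bp)=\E_{\bX\sim\nu}\Bigl[\max_{a\in\cA}\bigl(r(a,\bX)-\bp^\top\bc(a,\bX)\bigr)P(a,\bX)\Bigr].
\]
Because of $\anull$, the maximum is non-negative, and it is unchanged when restricted to actions with a non-negative net gain. Comparing it with its average under any static policy that meets the budget, we get
\begin{equation}
\label{eq:weak}
\forall\bp\geq\mathbf{0},\qquad g(\bp)+\frac{B}{T}\|\bp\|_1\geq\frac{\opt}{T}\,.
\end{equation}
Equality holds for some $\bp^\star\geq\mathbf{0}$. Indeed, the optimal reward per round is a finite, concave and non-decreasing function of the vector of budgets per round, on $[0,+\infty)^d$. It has a supergradient $\bp^\star\geq\mathbf{0}$ at the interior point $(B/T)\mathbf{1}$. Every static policy, with expected reward $\bar r$ and expected costs $\bar{\bc}$ per round, thus satisfies $\bar r\leq\opt/T+(\bp^\star)^\top(\bar{\bc}-(B/T)\mathbf{1})$. It suffices to apply this to the policy achieving the maximum in $g(\bp^\star)$.

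\paragraph{Deviation inequalities.}
Let $\xi_t$ be adapted to some filtration, with conditional means $\mu_t$, and let $\alpha\in(0,1)$ be deterministic. Each of the following inequalities holds with probability at least $1-\e^{-\Lambda}$:
\begin{align}
\label{eq:dev1}
\textstyle\sum\xi_t&\textstyle\ \geq\ (1-\alpha)\sum\mu_t-\Lambda/\alpha&&\text{if }\xi_t\in[0,2],\\
\label{eq:dev2}
\textstyle\sum\xi_t&\textstyle\ \leq\ 2\sum\mu_t+\Lambda&&\text{if }\xi_t\in[0,1],\\
\label{eq:dev3}
\textstyle\sum\mu_t&\textstyle\ \leq\ 2\sum\xi_t+2\Lambda&&\text{if }\xi_t\in[0,1].
\end{align}
They follow from Markov's inequality. Indeed, the conditional means of $\e^{-\alpha\xi_t}$, $\e^{\xi_t}$ and $\e^{-\xi_t}$ are at most $\e^{-\alpha(1-\alpha)\mu_t}$, $\e^{2\mu_t}$ and $\e^{-\mu_t/2}$, respectively.

\paragraph{Lower bound on $G_k$.}
Consider an epoch with $O_k\geq4\Lambda$. The variable $\xi_t=w_t(a_t)y_t+e_t$ lies in $[0,2]$. Its mean given $\cF_{t-1}$ and $\bx_t$ is $\max_{a\in\cA_t}f_t(a)$, so its mean given $\cF_{t-1}$ is $g(\bp_t)$. Also,
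\[
G_k+E^{(k)}=\sum_{t\in I_k}\xi_t+\sum_{t\in I_k}\bp_t^\top\bc_t\,y_t\,.
\]
We apply~\eqref{eq:dev1} with $\alpha=\sqrt{\Lambda/O_k}\leq1/2$ to the first sum, and Lemma~\ref{lm:epoch} to the second:
\[
G_k+E^{(k)}\geq(1-\alpha-3\epsilon_k)\sum_{t\in I_k}\Bigl(g(\bp_t)+\frac{B}{T}\|\bp_t\|_1\Bigr)-\frac{\Lambda}{\alpha}-2\epsilon_kz_kdB_k\,.
\]
As $1-\alpha-3\epsilon_k\geq0$, inequality~\eqref{eq:weak} yields
\begin{equation}
\label{eq:Glow}
O_k-G_k\leq3\epsilon_kO_k+2\epsilon_kz_kdB_k+2\sqrt{\Lambda O_k}+E^{(k)}.
\end{equation}

\paragraph{Upper bound on $G_k$.}
Consider any epoch. The variable $\xi_t=\bigl(r_t-(\bp^\star)^\top\bc_t\bigr)_+\,y_t$ lies in $[0,1]$, and its mean given $\cF_{t-1}$ is at most $g(\bp^\star)$. The epoch spends at most $B_k$ of each resource. By~\eqref{eq:dev2} and the equality case of~\eqref{eq:weak},
\begin{equation}
\label{eq:Gup}
G_k\leq\sum_{t\in I_k}\xi_t+B_k\|\bp^\star\|_1\leq2|I_k|\,g(\bp^\star)+\Lambda+B_k\|\bp^\star\|_1\leq2O_k+\Lambda\,.
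\end{equation}

\paragraph{Upper bound on $F_T$.}
The variable $w_t(a_t)y_t\in[0,1]$ is at most $r_ty_t$, and its mean given $\cF_{t-1}$ and $\bx_t$ is $\bar f_t$. By~\eqref{eq:dev3},
\begin{equation}
\label{eq:Fup}
F_T\leq2\sum_{t\leq T}r_ty_t+2\Lambda=2(\opt-R_T)+2\Lambda\,.
\end{equation}

There are at most $T$ epochs. Hence~\eqref{eq:Glow}, \eqref{eq:Gup} and~\eqref{eq:Fup} hold together, for all the epochs concerned, with probability at least $1-(2T+1)\e^{-\Lambda}\geq1-3\delta/4$.

\subsection{Fourth Step: Conclusion}

We work on the event above. If $\opt=0$, then $R_T\leq0$, so we assume $\opt>0$. Define
\[
z^\star=\frac{\opt}{dB}=\frac{O_k}{dB_k}\,,\qquad
\epsilon_k^\star=\sqrt{\frac{\ln(1+1/z^\star)}{B_k}}\,,\qquad
H_k=\epsilon_k^\star O_k+\sqrt{\Lambda O_k}\,.
\]
Then $H_k=H\sqrt{|I_k|/T}$, where $H=\opt\sqrt{\ln(1+dB/\opt)/B}+\sqrt{\Lambda\,\opt}$. For $k\geq1$, we have $O_k\leq2O_{k-1}$ and $H_k\leq\sqrt2\,H_{k-1}$.

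\paragraph{The estimate $z_k$ is not too large.}
We show that for all $k$,
\begin{equation}
\label{eq:star}
O_k-G_k\leq3\epsilon_kO_k+6H_k+E^{(k)}.
\end{equation}
This is immediate if $O_k\leq6H_k$. Otherwise, $\epsilon_k^\star<1/6$ and $O_k>36\Lambda$.

The first of these inequalities means that $1/(\e^{B_k/36}-1)<z^\star$. The second implies $k\geq1$, since $O_0\leq1$, and also $\Lambda\leq O_{k-1}$. Thus $G_{k-1}\leq3O_{k-1}$ by~\eqref{eq:Gup}. Both terms of the maximum in~\eqref{eq:zk} are therefore at most $3z^\star$. As $z\mapsto z\sqrt{\ln(1+1/z)}$ is increasing,
\[
\epsilon_kz_kdB_k=d\sqrt{B_k}\;z_k\sqrt{\ln(1+1/z_k)}\leq3d\sqrt{B_k}\;z^\star\sqrt{\ln(1+1/z^\star)}=3\epsilon_k^\star O_k\,.
\]
Substituting this bound into~\eqref{eq:Glow} gives~\eqref{eq:star}.

\paragraph{The estimate $z_k$ is not too small, unless the epoch is negligible.}
We show that for all $k\geq1$,
\begin{equation}
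\label{eq:boot}
3\epsilon_kO_k\leq24H_{k-1}+4E^{(k-1)}.
\end{equation}
Suppose first that $G_{k-1}\geq O_{k-1}/4$. Then $z_k\geq z^\star/4$. As $\ln(1+4x)\leq4\ln(1+x)$, we get $\epsilon_k\leq2\epsilon_k^\star$, and so $3\epsilon_kO_k\leq6H_k\leq24H_{k-1}$.

Suppose now that $G_{k-1}<O_{k-1}/4$. Inequality~\eqref{eq:star} for epoch $k-1$, with $\epsilon_{k-1}\leq1/6$, gives
\[
\tfrac34O_{k-1}\leq\tfrac12O_{k-1}+6H_{k-1}+E^{(k-1)}.
\]
Therefore $3\epsilon_kO_k\leq O_k/2\leq O_{k-1}\leq24H_{k-1}+4E^{(k-1)}$.

\paragraph{Proof of Proposition~\ref{prop:red}.}
Epoch $0$ contributes at most $O_0\leq\sqrt{\Lambda O_0}\leq H_0$ to the regret. For the other epochs, we use~\eqref{eq:star} and~\eqref{eq:boot}. Since $\sum_k\sqrt{|I_k|/T}\leq\sum_{j\geq0}2^{-j/2}<7/2$, we obtain
\[
R_T=\sum_k(O_k-G_k)\leq30\sum_kH_k+5E_T\leq105H+5E_T\,.
\]
For $v>0$, we have $1+dB/v\leq\bigl(1+dB/(v+B)\bigr)(1+B/v)$ and $\ln(1+B/v)\leq B/v$. Hence
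\[
H\leq\Gamma(\opt)+\sqrt{\opt}+\sqrt{\Lambda\,\opt}\leq\Gamma(\opt)+2\sqrt{\Lambda\,\opt}\,.
\]
Together with Lemma~\ref{lm:epoch} and~\eqref{eq:Fup}, this proves the proposition. \qed

\paragraph{Proof of Theorem~\ref{th:main}.}
The conclusions of Proposition~\ref{prop:red} and Lemma~\ref{lm:learn} hold together with probability at least $1-\delta$. If $R_T\leq0$, there is nothing to prove. If $\opt\leq\Lambda$, then $R_T\leq\opt\leq\beta\sqrt{\opt}$. In the remaining case, $F_T\leq4\,\opt$, so that
\[
5E_T\leq230\,\beta\sqrt{\opt}+660\,\kappa_\star\beta^2 .
\]
The theorem follows from $\sqrt\Lambda\leq\beta$. \qed

\section{Detailed Proof of the Lower Bounds: Proof of Theorem~\ref{th:lower}}
\label{app:lower}

In both constructions, the probability mass that is not assigned explicitly goes to an idle context with zero rewards, costs and features.

\subsection{Part (i): The Cost of the Knapsacks}

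We index resources by binary strings, as \citet{AWY14} do, and use several disjoint copies of the resulting problem.

\paragraph{The problem.}
Let
\[
J=\min\Bigl\{d,\Bigl\lceil\frac{V}{2B}\Bigr\rceil\Bigr\},\qquad
b=\max\Bigl\{B,\frac{V}{2J}\Bigr\},\qquad
h=1+\Bigl\lfloor\log_2\frac dJ\Bigr\rfloor,\qquad
\rho=\frac{V}{2bJ}\leq1 .
\]
There is a single offer besides $\anull$, and $\bphi=\mathbf{0}$, so that $P=1/2$. The contexts are the triples $(j,i,s)$ with $j\leq J$, $i\leq h$ and $s\in\{-,+\}$. Each has probability $2b/(hT)$ and reward $\rho$. Their total probability is $4bJ/T\leq(2V+4B)/T\leq1$.

We use $J2^{h-1}\leq d$ resources, indexed by the pairs $(j,\sigma)$ with $j\leq J$, $\sigma\in\{-,+\}^h$ and $\sigma_1=+$. In context $(j,i,s)$, the offer costs $B/b\leq1$ on each resource $(j,\sigma)$ with $\sigma_i=s$, and nothing on the others.

The static policy that always makes the offer has expected cost $B$ on each of these resources, and expected reward $2bJ\rho=V$. No static policy earns more, so $\opt=V$.

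\paragraph{The loss of a feasible policy.}
We may draw in advance, for each round, whether the customer would accept an offer. Let $N_{j,i,s}$ be the number of rounds with context $(j,i,s)$ and a willing customer. Its expectation is $b/h$. For all $\sigma\in\{-,+\}^h$, let $M_{j,\sigma}=\sum_{i\leq h}N_{j,i,\sigma_i}$.

When $\sigma_1=+$, a feasible policy converts at most $b$ of the customers counted by $M_{j,\sigma}$. Converting all willing customers would earn $V$ in expectation. Hence
\[
\E[R_T]\geq\rho\sum_{j\leq J}\E\Bigl[\max_{\sigma:\,\sigma_1=+}(M_{j,\sigma}-b)_+\Bigr]
\geq\frac\rho2\sum_{j\leq J}\E\Bigl[\max_{\sigma}M_{j,\sigma}-b\Bigr].
\]
The second inequality holds because the maxima over $\{\sigma_1=+\}$ and $\{\sigma_1=-\}$ have the same law. Now,
\[
\max_\sigma M_{j,\sigma}=\frac12\sum_{i\leq h}\Bigl(N_{j,i,+}+N_{j,i,-}+|N_{j,i,+}-N_{j,i,-}|\Bigr).
\]
Thus $\E[R_T]\geq\rho Jh\,\E|D|/4$, where $D=N_{1,1,+}-N_{1,1,-}$.

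The variable $D$ is a sum of $T$ independent symmetric variables with values in $\{-1,0,1\}$. With $v=2b/h$, it satisfies $\E[D^2]=v$ and $\E[D^4]\leq v+3v^2$. By H\"older's inequality,
\[
\E|D|\geq\frac{\E[D^2]^{3/2}}{\E[D^4]^{1/2}}\geq\frac{v}{\sqrt{1+3v}}\geq\frac v2\min\bigl\{1,v^{-1/2}\bigr\}.
\]
Since $\rho Jhv=V$, we have proved that $\E[R_T]\geq(V/8)\min\bigl\{1,\sqrt{h/(2b)}\bigr\}$.

\paragraph{Comparison with $\Gamma(V)$.}
If $V>2Bd$, then $J=d$, $h=1$ and $2b=V/d$. Thus $V\sqrt{h/(2b)}=\sqrt{dV}\geq\Gamma(V)$.

If $V\leq2Bd$, then $b=B$ and $J\leq(V+B)/B$. Therefore $1+dB/(V+B)\leq1+d/J\leq1+2^h\leq3^h$, which gives $V\sqrt{h/(2b)}\geq\Gamma(V)/\sqrt{2\ln3}$.

Part~(i) follows from $8\sqrt{2\ln3}<12$. \qed

\subsection{Parts (ii) and (iii): The Cost of Learning}

We adapt the standard hypercube argument \citep[see][Chapter~24]{LS20}. Fix integers $J$ and $h$ with $Jh=m$, and let
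\[
u=\min\Bigl\{1/\sqrt{J},\ h\sqrt{J/(2V)}\Bigr\}\leq1,\qquad n=V/\eta(u)\in[V,2V].
\]
The offers are the vectors $a\in\{-1,1\}^h$. The contexts $j=1,\ldots,J$ have probability $n/(JT)$ each, and in these contexts all offers have reward $1$ and no cost. We split $\R^m$ into $J$ blocks of size $h$. The feature $\bphi(a,j)$ equals $a/\sqrt h$ on block $j$ and zero elsewhere.

For $\sigma\in\{-1,1\}^{J\times h}$, let $\btheta_\sigma=u\sigma/\sqrt h$, whose norm is $u\sqrt J\leq1$. The best offer in context $j$ converts with probability $\eta(u)$, so $\opt=n\,\eta(u)=V$ for all $\sigma$.

In context $j$, say that an action $a$ \emph{errs on $i$} if $a=\anull$ or $a_i\neq\sigma_{j,i}$. Each error of an offer lowers its logit by $2u/h$, within $[-1,1]$, and thus costs at least $2u\dot\eta(1)/h$ in expected reward. The same lower bound per error holds for $\anull$, since $\eta(u)\geq1/2\geq2u\dot\eta(1)$.

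Let $\sigma$ and $\sigma'$ differ only at $(j,i)$. The Kullback--Leibler divergence between two Bernoulli laws whose logits differ by $\Delta$ is at most $\Delta^2/8$. By the chain rule, the divergence between the laws of the history under $\btheta_\sigma$ and $\btheta_{\sigma'}$ is at most
\[
\frac nJ\cdot\frac{(2u/h)^2}{8}\leq\frac{Vu^2}{Jh^2}\leq\frac12\,.
\]
By Pinsker's inequality, their total variation distance is at most $1/2$. The context $\bx_t$ is independent of the past, and in context $j$ every action errs on $i$ under $\sigma$ or under $\sigma'$. Given $\bx_t=j$, the two probabilities that $a_t$ errs on $i$ therefore sum to at least $1/2$.

Averaging over $\sigma$ and summing over $t$, $j$ and $i$, we see that the average expected regret is at least
\[
n\,h\cdot\frac14\cdot\frac{2u\dot\eta(1)}{h}\geq\frac{\dot\eta(1)}{2}\,Vu\geq\frac1{15}\min\Bigl\{\frac{V}{\sqrt J},\ h\sqrt{JV}\Bigr\},
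\]
where we used $\dot\eta(1)>0.196$. The choice $(J,h)=(1,m)$ gives part~(ii), and $(J,h)=(m,1)$ gives part~(iii). \qed

\section{Details for the Material of Section~\ref{sec:ext}}
\label{app:ext}

\subsection{Forecasters Satisfying~\eqref{eq:oracle}}

The following facts are classical \citep[see, e.g.,][]{FKLMS18}. The cumulative logarithmic loss of the posterior mean equals minus the logarithm of the prior average of the likelihood. For the uniform prior on $N$ functions, this gives $\cR=\ln N$.

In the logistic model, take the uniform prior on $\Theta$ within its affine hull, and let $\alpha=1/(1+2ST)$. The set $(1-\alpha)\btheta_\star+\alpha\Theta\subseteq\Theta$ has prior mass at least $\alpha^m$. On this set, $L_T$ exceeds $L_T(\btheta_\star)$ by at most $2\alpha ST\leq1$. This gives $\cR=m\ln(1+2ST)+1$.

\subsection{Proof of Theorem~\ref{th:ext}}

The rule~\eqref{eq:igw} is admissible, so Proposition~\ref{prop:red} applies and only $E_T$ must be bounded. We follow the approach of \citet{FK21}, with the weights $w_t$ and a self-tuned $\gamma_t$. For $a\in\cA_t$, let
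\[
x_t(a)=\Bigl|\sqrt{\hat f_t(a)}-\sqrt{f_t(a)}\Bigr|
\qquad\text{and}\qquad
\chi_t=\sum_{a\in\cA_t}q_t(a)\,x_t(a)^2 .
\]

\paragraph{Step 1: Estimation error.}
Let $\bar h_t=\sum_aq_t(a)\,\hel\bigl(P(a,\bx_t),\hat P_{t-1}(a,\bx_t)\bigr)$. As $w_t\leq1$ and $(\sqrt{\mu}-\sqrt{\mu'})^2\leq2\,\hel(\mu,\mu')$, we have $\chi_t\leq2\bar h_t$.

Let $\zeta_t$ be the $t$-th term of the sum in~\eqref{eq:oracle}. By~\eqref{eq:affinity}, the mean of $\e^{-\zeta_t/2}$ given $\cF_{t-1}$ and $\bx_t$ is $1-\bar h_t\leq\e^{-\bar h_t}$. Markov's inequality then shows that, with probability at least $1-\e^{-\Lambda}\geq1-\delta/4$,
\begin{equation}
\label{eq:chi}
\sum_{t\leq T}\chi_t\leq2\sum_{t\leq T}\bar h_t\leq\cR+2\Lambda\leq2\beta\,.
\end{equation}

\paragraph{Step 2: One round.}
We drop the index $t$ and let $\Delta(a)=Y-\hat f(a)$. By~\eqref{eq:igw} and $q(b)\geq1/2$, every admissible $a$ satisfies
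\[
q(a)\Delta(a)\leq\frac Y\gamma\,,\qquad
\frac{Y}{q(a)}\leq2KY+\gamma\Delta(a)\,,\qquad
\frac1{q(a)}\leq2K+\gamma\,.
\]
Let $a^\star$ maximize $f$ over the admissible actions. Then
\[
e=\sum_aq(a)\Delta(a)+\sum_aq(a)\bigl(\hat f(a)-f(a)\bigr)+\Bigl(f(a^\star)-\hat f(a^\star)-\Delta(a^\star)\Bigr).
\]
The first sum is at most $KY/\gamma$. Since $\hat f(a)-f(a)\leq2\sqrt Y\,x(a)\leq Y/\gamma+\gamma\,x(a)^2$, the second sum is at most $Y/\gamma+\gamma\chi$. For the last term, we use $q(a^\star)\,x(a^\star)^2\leq\chi$:
\[
f(a^\star)-\hat f(a^\star)\leq2\sqrt Y\,x(a^\star)+x(a^\star)^2
\leq\frac{Y}{\gamma\,q(a^\star)}+\gamma\chi+\frac{\chi}{q(a^\star)}
\leq\frac{2KY}{\gamma}+\Delta(a^\star)+(2\gamma+2K)\chi\,.
\]
Altogether,
\begin{equation}
\label{eq:oneround}
e_t\leq\frac{4KY_t}{\gamma_t}+(3\gamma_t+2K)\,\chi_t\,.
\end{equation}
Using $q_t(b_t)\geq1/2$ once more, we also have
\begin{equation}
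\label{eq:Y}
Y_t\leq2f_t(b_t)+2x_t(b_t)^2\leq4\bar f_t+4\chi_t\,.
\end{equation}

\paragraph{Step 3: Summation.}
Let $Z_t=1+\sum_{\tau\leq t}Y_\tau$, so that $\sum_{t\leq T}Y_t/\sqrt{Z_t}\leq2\sqrt{Z_T}$. The sequence $\gamma_t=\sqrt{KZ_t/\beta}$ is non-decreasing. Hence~\eqref{eq:chi} and~\eqref{eq:oneround} give
\[
E_T\leq14\sqrt{K\beta Z_T}+4K\beta\,.
\]
By~\eqref{eq:chi} and~\eqref{eq:Y}, $Z_T\leq4F_T+9\beta$. Therefore $E_T\leq28\sqrt{K\beta F_T}+46K\beta$.

This bound and the conclusions of Proposition~\ref{prop:red} hold together with probability at least $1-\delta$. If $R_T\leq0$ or $\opt\leq K\beta$, the theorem is immediate. Otherwise, $F_T\leq4\,\opt$ and $K\beta\leq\sqrt{K\beta\,\opt}$, so that $5E_T\leq510\sqrt{K\beta\,\opt}$. Since $\Lambda\leq K\beta$, Proposition~\ref{prop:red} gives the stated bound. \qed

\end{document}
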